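\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{An Exponential Lower Bound for Blocked Gibbs Sampling of Enriched Dirichlet Process Mixtures of Normals with Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Enriched Dirichlet process mixture (EDPM) models are designed for regression with many covariates. Truncating the prior permits a blocked Gibbs sampler, and simulations have suggested that its advantage over a P\'olya urn sampler grows with the number $p$ of covariates. In this paper we prove a limit on this sampler that holds for every data set and all truncation values. We assume independent normal kernels for the covariates, a conjugate base measure with fixed hyperparameters, and gamma priors on the concentration parameters. With $n$ observations, a stationary sweep opens or closes a cluster with probability at most $\mathrm{poly}(n,p)\,e^{-\gamma p}$, where $\gamma>0$ is explicit. It follows that the mixing time is at least $e^{\gamma p}/\mathrm{poly}(n,p)$ whenever the last response cluster is empty with posterior probability at least $1/2$. When the prior sample size for the means is at most one and the inverse gamma shape is at least two, the exponent in the probability bound is the best possible, and so is the order $\log n$ of the number of covariates at which that bound takes effect. Finally, we give an example with fixed $n$ in which a fully collapsed P\'olya urn sampler mixes in a bounded number of sweeps, while the blocked sampler needs exponentially many sweeps to estimate a posterior probability for the regression function.

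\medskip
\noindent Keywords: Bayesian nonparametrics, blocked Gibbs sampler, Chernoff information, mixing time
\end{abstract}

\section{Introduction}

Enriched Dirichlet process mixture (EDPM) models \cite{wade11,wade14} are joint models for a response and its covariates. They nest clusters for the covariates inside clusters for the regression, so that a large number of covariates need not break the regression into many small pieces. Burns and Daniels \cite{burns} extended the truncation approximation of Ishwaran and James \cite{ij01,ij02} to these models and derived a blocked Gibbs sampler from it. In simulations with 5, 10 and 15 covariates, their sampler generally mixed better than a P\'olya urn sampler. The advantage appeared to grow with the number of covariates, and with 15 covariates larger truncation values improved the mixing further. In this paper we ask how well the blocked sampler can perform with many covariates, when the truncation values and even the data are as favorable as possible. For the conjugate EDPM of normals, we show that the stationary rate at which it opens or closes clusters is always exponentially small in the number of covariates, up to a polynomial factor. For a standard range of hyperparameters we find the exact exponent.

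\subsection{EDP Truncation Approximation}

The data are $(y_i,x_i)$, $i\in[n]=\{1,\ldots,n\}$, with $n\ge2$ and $x_i\in\mathbb{R}^p$. The truncated model of \cite{burns} has $N$ $\theta$-clusters, each containing $M$ $\psi$-clusters. We call a pair $(k,j)\in[N]\times[M]$ a \emph{cell}, and write $z_i=(K_i,J_i)$ for the cell of subject $i$. Independently over subjects,
\begin{align*}
\Pr\{z_i=(k,j)\}&=p_k^\theta\,p^\psi_{j|k},\\
x_i\mid z_i=(k,j)&\sim f(\cdot\mid\psi_{j|k}),\\
y_i\mid x_i,\ z_i=(k,j)&\sim f_y(\cdot\mid x_i,\theta_k).
\end{align*}
The weights are $p_k^\theta=V_k^\theta\prod_{h<k}(1-V_h^\theta)$ and $p_{j|k}^\psi=V_{j|k}^\psi\prod_{h<j}(1-V_{h|k}^\psi)$. Here $V_N^\theta=V_{M|k}^\psi=1$, and the other sticks are conditionally independent with $V_k^\theta\sim Beta(1,\alpha^\theta)$ and $V_{j|k}^\psi\sim Beta(1,\alpha_k)$. The concentration parameters $\alpha^\theta,\alpha_1,\ldots,\alpha_N$ are independent $Gamma(\eta_1,\eta_2)$ variables, with shape $\eta_1$ and rate $\eta_2$. The atoms $\theta_k\sim P_{0\theta}$ and $\psi_{j|k}\sim\Pi$ are independent of each other and of the weights and concentration parameters.

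We use the normal kernel and conjugate base measure of \cite{burns}, with a common prior sample size $c$. For $\psi=(\mu_l,\tau_l)_{l\le p}$,
\begin{align}\label{eq:kernel}
f(x\mid\psi)=\prod_{l=1}^pN(x_l;\mu_l,\tau_l),\qquad
\Pi=\prod_{l=1}^pN(\mu_l;\mu_{0l},\tau_l/c)\,IG(\tau_l;a,b).
\end{align}
Until Section 3, the response model $(f_y,P_{0\theta})$ is arbitrary, provided that the marginal likelihood of the data is positive and finite. We write $\pi$ for the joint posterior of all unknowns and $\z=(z_1,\ldots,z_n)$. The \emph{nested partition} of $\z$ records which subjects share a $\theta$-cluster and which share a cell, without the labels.

\subsection{Blocked Gibbs and P\'olya Urn Samplers}

A sweep of the blocked Gibbs sampler updates the atoms, the allocations $\z$, the weights and the concentration parameters from their full conditional distributions. We use only two properties of a sweep. First, $\z$ is drawn once from its full conditional. Second, all other steps preserve $\pi$ and leave $\z$ unchanged. P\'olya urn samplers instead integrate out the weights and move one subject at a time \cite{neal}. The version used for comparison in \cite{burns} is based on Neal's Algorithm 8, which draws candidate atoms from the base measure. In a collapsed version, such as Neal's Algorithm 3, the atoms are integrated out as well.

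It is familiar from practice that an atom drawn from a diffuse or high-dimensional prior seldom attracts an observation. It is also known that stick-breaking samplers move poorly between labelings, and label-switching moves have been proposed as a remedy \cite{porteous,pr,hastie}. The closest theoretical results that we know are of two kinds. Tosh and Dasgupta \cite{tosh} prove exponential lower bounds for a collapsed Gibbs sampler for normal mixtures on specially constructed data sets. Ascolani, Manildo and Zanella \cite{amz} show for finite mixtures that a random-scan collapsed sampler has no larger asymptotic variance than its conditional counterpart, and they study how convergence scales with $n$. For the EDPM, Bhadra and Daniels \cite{bhadra} let $M$ vary between $\theta$-clusters, initialize by variational Bayes, and assess mixing by simulation. None of these results gives an exponential bound that holds for every data set.

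The rest of the paper has four sections. In Section 2, we state the bound and its consequences for mixing times and Monte Carlo error. In Section 3, we construct examples which show when the bound is sharp. In Section 4, we compare the blocked sampler with a collapsed urn sampler. We discuss limitations and open questions in Section 5.

\section{Lower Bound for the Blocked Gibbs Sampler}

Let $\mathcal{O}(\z)=\{z_1,\ldots,z_n\}$ be the set of occupied cells. Start the sampler from $\pi$, let $\z$ and $\z'$ be the allocations before and after one sweep, and define
\begin{align*}
\Delta=\Delta(\mathbf{y},\mathbf{x})=\Pr\{\mathcal{O}(\z')\ne \mathcal{O}(\z)\}.
\end{align*}
This is the stationary probability that a sweep opens or closes at least one cluster. For $0\le t\le1$, let
\begin{align*}
g(t)&=\tfrac12\log(1+t/c)-\tfrac t2\log(1+1/c),\\
h(t)&=(1-t)\log\Gamma(a)+t\log\Gamma(a+\tfrac12)-\log\Gamma(a+\tfrac t2).
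\end{align*}
Both functions are strictly concave and vanish at $0$ and $1$. Define the positive constants
\begin{align*}
\gamma_*=\max_{0\le t\le1}\{g(t)+h(t)\},\qquad
\gamma=\begin{cases}\gamma_*,&\text{if }c\le1\text{ and }a\ge2,\\ \max_{0\le t\le 1}g(t),&\text{otherwise,}\end{cases}
\end{align*}
and the integer
\begin{align}\label{eq:r}
r=\left\lceil\max\left\{a,\ 4c\,e^{2\gamma+1}(\gamma+\log4)\right\}\right\rceil .
\end{align}
The constant $\gamma_*$ is the Chernoff information \cite{chernoff}, per covariate, between the base measure and the posterior given one observation at the prior mean. Throughout, $C$ denotes a constant that depends only on $a,c,\eta_1,\eta_2$ and may change from line to line.

\begin{theorem}\label{thm:main}
For all $n\ge2$ and $p,N,M\ge1$, and for every data set, we have
\begin{align}\label{eq:main}
\Delta\le\bar\Delta:=4(n+1)^r\min\{NM,\ Cn^8p^4\}\,e^{-\gamma p}.
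\end{align}
\end{theorem}

No separation, boundedness or distributional assumption is placed on the data. In particular, the theorem covers data for which the posterior is very uncertain about the number of clusters. The second term in the minimum shows that the exponential factor cannot be offset by any choice of $N$ and $M$.

The reason for the bound is that the atom of a cell reveals whether the cell is occupied. For $S\subseteq[n]$, let $\Pi_S$ be the posterior of $\psi$ given $\{x_i:i\in S\}$, so that $\Pi_\emptyset=\Pi$.

\begin{lemma}\label{lem:test}
For every $x_1,\ldots,x_n\in\mathbb{R}^p$, there is a measurable set $A$ of values of $\psi$ such that
\begin{align*}
\Pi(A)\le2(n+1)^re^{-\gamma p}\qquad\text{and}\qquad\Pi_S(A^c)\le e^{-\gamma p}\quad\text{for every nonempty }S\subseteq[n].
\end{align*}
\end{lemma}

The allocation step does not change the atoms, so it can rarely change anything that the atoms reveal. The main difficulty is that a single test must work against all $2^n-1$ posteriors at a cost polynomial in $n$. For large $S$ we approximate the posterior mean by an average of $r$ points, using Maurey's empirical method \cite{pisier}. The approximation error is proportional to the spread of the cluster, which is controlled by the sampled variances $\tau_l$. This is why no assumption on the data is needed. Proofs of all results are in Appendix A.

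Let $t_{\mathrm{mix}}$ be the least number of sweeps after which the sampler is within total variation distance $1/4$ of $\pi$ from every initial distribution.

\begin{corollary}\label{cor:mix}
For every data set such that $\pi(K_i<N\text{ for all }i)\ge1/2$, we have
\begin{align*}
t_{\mathrm{mix}}\ge\frac{1}{C\bar\Delta\,n\log n}.
\end{align*}
The same bound holds for the convergence time from a particular initial distribution, which is $\pi$ conditioned on an event of probability at least $1/(Cn\log n)$.
\end{corollary}

The hypothesis is a weak form of the usual check that the truncation is not binding. By Lemma \ref{lem:labels} in Appendix A, it holds for every data set once $N\ge Cn^4$.

Corollary \ref{cor:mix} concerns the labeled state, but Theorem \ref{thm:main} also restricts inference that ignores the labels. Let $\nu(\z)$ be the unordered list of the numbers of occupied cells in the occupied $\theta$-clusters. It determines both the number of $\theta$-clusters and the number of $\psi$-clusters.

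\begin{corollary}\label{cor:var}
Let $F$ be a measurable function of the state with values in $[0,1]$, and let $\bar F_T$ be its average over $T$ sweeps started from $\pi$. For every data set, we have
\begin{align*}
\Var(\bar F_T)\ge\Var_\pi\{E_\pi(F\mid\nu)\}-2T\bar\Delta .
\end{align*}
This remains true if each sweep is followed by any moves that preserve $\pi$ and leave the nested partition unchanged, such as label-switching moves.
\end{corollary}

Thus the part of the posterior variance explained by the cluster counts does not average out until $T\bar\Delta$ is comparable to that part.

To illustrate the constants, take $a=2$. For $c=1$, $0.25$ and $0.01$, the exponent $\gamma$ is approximately $0.047$, $0.173$ and $1.073$. We have not optimized the polynomial factor. For $c=0.25$ we have $r=6$, and with $n=200$, $N=10$ and $M=50$ the bound based on $NM$ falls below one at about $p=230$. It therefore says nothing about the values $p\le15$ simulated in \cite{burns}.

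The bound with the factor $NM$ uses only one fact: before and after the allocation step, each atom has the appropriate law $\Pi_S$ given the allocations. It therefore holds for any prior on the weights that is independent of the atoms, and for the truncation of \cite{bhadra} with $NM$ replaced by the number of cells. It also applies to Algorithm 8, whose basic step is a Gibbs update of one allocation with a list of occupied and auxiliary atoms held fixed. If the list has at most $H$ $\psi$-atoms, then a stationary update changes the number of occupied atoms with probability at most $4H(n+1)^re^{-\gamma p}$. The allocation steps of both samplers compared in \cite{burns} are thus subject to the same barrier.

\section{Sharpness of the Bound}

In this section and the next, we take $\mu_{0l}=0$ and $b=1$ in \eqref{eq:kernel}, and use the conjugate normal regression
\begin{align}\label{eq:reg}
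f_y(y\mid x,\theta)=N(y;x^*\boldsymbol\beta,\tau_y),\qquad P_{0\theta}=N(\boldsymbol\beta;0,\tau_yI)\,IG(\tau_y;a_y,b_y),
\end{align}
where $x^*=(1,x^T)$. We first show that no exponent larger than $\gamma_*$ is possible in Theorem \ref{thm:main}.

\begin{theorem}\label{thm:sharp}
Fix $a,c>0$, $N\ge1$, $M\ge2$ and $\epsilon>0$. For every sufficiently large $n$, there are data sets with all entries in $[0,1]$, one for each $p$, such that
\begin{align*}
\liminf_{p\to\infty}\frac1p\log\Delta\ge-\gamma_*-\epsilon .
\end{align*}
Consequently, if $c\le1$ and $a\ge2$, then
\begin{align*}
\lim_{n\to\infty}\ \liminf_{p\to\infty}\frac1p\log\sup_{\mathbf{y},\mathbf{x}}\Delta
=\lim_{n\to\infty}\ \limsup_{p\to\infty}\frac1p\log\sup_{\mathbf{y},\mathbf{x}}\Delta=-\gamma_* .
\end{align*}
\end{theorem}

In the construction, one subject sits at the prior mean and all the others sit together nearby. The distance is chosen so that the covariates of the first subject are equally likely inside and outside the large cluster.

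Theorem \ref{thm:main} gives $\Delta\to0$, uniformly over data sets and truncation values, when $n\to\infty$ and $p\ge C\log n$. The next result shows that the order $\log n$ is also correct. Let $m_{NM}(\mathbf{y},\mathbf{x})$ be the marginal density of the data under the truncated model.

\begin{theorem}\label{thm:log}
Suppose that $a>1$. There is $\epsilon_0>0$, depending only on $a$ and $c$, such that if $p\le\epsilon_0\log n$, $N\ge2$ and $M/\log n\to\infty$, then
\begin{align*}
\liminf_{n\to\infty}\int\Delta(\mathbf{y},\mathbf{x})\,m_{NM}(\mathbf{y},\mathbf{x})\,d(\mathbf{y},\mathbf{x})>0 .
\end{align*}
\end{theorem}

In particular, some positive power of $n$ is necessary in \eqref{eq:main} when $a>1$.

\section{Comparison with a Collapsed P\'olya Urn Sampler}

We now show that the slowdown can affect the regression function, even when the posterior is easy to sample by other means. Burns and Daniels assess mixing through means and quantiles of the regression function at the observed covariates. For one posterior draw, this function is
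\begin{align*}
R(x)=E[Y\mid X=x]=\frac{\sum_{k,j}p_k^\theta p_{j|k}^\psi f(x\mid\psi_{j|k})\,x^*\boldsymbol\beta_k}{\sum_{k,j}p_k^\theta p_{j|k}^\psi f(x\mid\psi_{j|k})}.
\end{align*}

By the \emph{fully collapsed urn sampler} we mean the following chain on nested partitions for the untruncated EDPM. For $i=1,\ldots,n$ in turn, the position of subject $i$ is drawn from its posterior given the nested partition of the other subjects, with all parameters integrated out. The integrals over atoms have closed forms. The integrals over concentration parameters are one-dimensional and do not involve $p$. Functions of the parameters are evaluated by a fresh draw given the partition after each sweep.

Let the $x_{il}$, $i\in[n]$, $l\ge1$, be independent draws from the prior predictive density of one covariate, which is a scaled Student $t$ density with $2a$ degrees of freedom. This is the law of the covariates under the model itself when the subjects occupy distinct cells. For each $p$ we use the first $p$ covariates.

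\begin{theorem}\label{thm:sep}
Fix $n\ge2$, $N,M\ge n$, $a>1$ and any $\mathbf{y}\in\mathbb{R}^n$. There are constants $\kappa,v>0$, depending on these choices and the hyperparameters but not on $p$, such that almost surely the following hold for all sufficiently large $p$.
\begin{enumerate}
\item[(i)] From any initial partition, the fully collapsed urn sampler is within total variation distance $(1-\kappa)^T$ of its target after $T$ sweeps. In stationarity, $\Var(\bar F_T)\le2/(\kappa T)$ for every $F$ with values in $[0,1]$.
\item[(ii)] Let $F=1\{|R(x_1)-y_1|\le1\}$. For the stationary blocked Gibbs sampler, with or without label-switching moves,
\begin{align*}
\Var(\bar F_T)\ge v-8NM(n+1)^r\,Te^{-\gamma p}.
\end{align*}
\end{enumerate}
\end{theorem}

In this example the posterior places each subject in its own $\psi$-cluster, a high-dimensional phenomenon studied by Chandra, Canale and Dunson \cite{chandra}. In an ordinary Dirichlet process mixture, that would leave no uncertainty about the partition. In the EDPM, the grouping of these cells into $\theta$-clusters remains uncertain, and it determines the width of the credible intervals for $R(x_1)$. The blocked sampler cannot change the sizes of the groups without opening or closing a cell.

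\section{Discussion}

We have shown that, for the conjugate EDPM of normals, the blocked Gibbs sampler opens and closes clusters at a stationary rate that is exponentially small in $p$ once $p$ exceeds a constant multiple of $\log n$. This holds for every data set, and it is not removed by larger truncation values or by label-switching moves. The error bounds of \cite{burns} do not involve $p$, so a truncation can be accurate while its sampler is nearly immobile. To escape Theorem \ref{thm:main}, a sampler must include a step that changes allocations without holding all the $\psi$-atoms fixed. Collapsed updates, split--merge moves \cite{jain}, and the moves of \cite{wade14} that transfer a whole $\psi$-cluster between $\theta$-clusters are of this kind. We do not claim that these methods mix rapidly in general.

Several questions remain. Theorem \ref{thm:sharp} determines the best exponent for $\Delta$, but not for $t_{\mathrm{mix}}$, whose exponent may be larger. Outside the range $c\le1$, $a\ge2$, we have only located the exponent for $\Delta$ between $\max_tg(t)$ and $\gamma_*$. Finally, the best power of $n$ in \eqref{eq:main} is unknown. Reducing it would make the bound informative for smaller numbers of covariates.

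\section*{Appendix A. Proofs}

Let $L_S=d\Pi_S/d\Pi$. Lemma \ref{lem:aff} in Appendix B shows that there is $t\in(0,1)$, depending only on $a$ and $c$, such that
\begin{align}\label{eq:aff}
\int L_S^t\,d\Pi\le e^{-\gamma p}\qquad\text{for all covariate values and all nonempty }S .
\end{align}
We also use the factorization of the posterior given $\z$. The weights, the $\theta$-atoms and the individual $\psi$-atoms are then independent, and $\psi_{j|k}\sim\Pi_S$ with $S=\{i:z_i=(k,j)\}$. The law of the weights given $\z$ does not depend on the data or on $p$.

\begin{proof}[Proof of Lemma \ref{lem:test}]
After an affine change of each covariate, we may assume that $\mu_{0l}=0$ and $b=1$.

\emph{Small clusters.} Let $A_1$ be the union of the sets $\{L_S\ge1\}$ over $1\le|S|\le r$. There are at most $n^r$ such $S$. By \eqref{eq:aff}, both $\Pi(L_S\ge1)$ and $\Pi_S(L_S<1)=\int_{\{L_S<1\}}L_S\,d\Pi$ are at most $e^{-\gamma p}$. Hence $\Pi(A_1)\le n^re^{-\gamma p}$, and $\Pi_S(A_1^c)\le e^{-\gamma p}$ for $1\le|S|\le r$.

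\emph{Large clusters.} Put $x_0=0$ and $\rho=e^{-2\gamma-1}$. For $\mathbf{i}=(i_1,\ldots,i_r)\in\{0,1,\ldots,n\}^r$, define
\begin{align*}
x_{\mathbf{i}}=\frac1r\sum_{q=1}^rx_{i_q},\qquad D_{\mathbf{i}}(\psi)=\sum_{l=1}^p\frac{c\,(\mu_l-x_{\mathbf{i},l})^2}{\tau_l},\qquad A_2=\Big\{\min_{\mathbf{i}}D_{\mathbf{i}}\le\rho p\Big\}.
\end{align*}
Under $\Pi$ and given the $\tau_l$, the variables $\mu_l\sqrt{c/\tau_l}$ are independent standard normals. A standard normal $Z$ satisfies $Ee^{-\lambda(Z-u)^2/2}\le(1+\lambda)^{-1/2}$ for all real $u$ and $\lambda>0$. Markov's inequality with $\lambda=1/\rho$ gives
\begin{align*}
\Pi(D_{\mathbf{i}}\le\rho p)\le e^{p/2}(1+1/\rho)^{-p/2}\le(e\rho)^{p/2}=e^{-\gamma p}.
\end{align*}
Thus $\Pi(A_2)\le(n+1)^re^{-\gamma p}$.

Now let $s=|S|>r$. Under $\Pi_S$ the coordinates are independent, with $\tau_l\sim IG(a+s/2,B_l)$ and $\mu_l\mid\tau_l\sim N(\hat\mu_l,\tau_l/(c+s))$, where
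\begin{align*}
\hat\mu_l=\frac{\sum_{i\in S}x_{il}}{c+s},\qquad 2(B_l-1)=\sum_{i\in S}x_{il}^2-(c+s)\hat\mu_l^2 .
\end{align*}
Therefore
\begin{align*}
U=\sum_l\frac{(c+s)(\mu_l-\hat\mu_l)^2}{\tau_l}\sim\chi^2_p,\qquad W=\sum_l\frac{B_l}{\tau_l}\sim Gamma\big((a+s/2)p,\,1\big),
\end{align*}
and $U$ and $W$ are independent. Draw $i_1,\ldots,i_r$ independently, giving probability $1/(c+s)$ to each element of $S$ and probability $c/(c+s)$ to $0$. Then $x_{\mathbf{i},l}$ has mean $\hat\mu_l$ and variance $2(B_l-1)/\{r(c+s)\}$. A minimum is at most an average, so for every $\psi$,
\begin{align*}
\min_{\mathbf{i}}D_{\mathbf{i}}\le\frac{c}{c+s}\,U+\frac{2c}{r(c+s)}\,W\le\frac cr\Big(U+\frac{2W}{s}\Big).
\end{align*}
Since $(1-\frac1{2s})^s\ge\frac12$ and $s\ge a$, we have
\begin{align*}
E\exp\Big\{\frac14\Big(U+\frac{2W}s\Big)\Big\}=2^{p/2}\Big(1-\frac1{2s}\Big)^{-(a+s/2)p}\le2^{(1+a/s)p}\le4^p .
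\end{align*}
By Markov's inequality and \eqref{eq:r}, $\Pi_S(A_2^c)\le4^pe^{-r\rho p/(4c)}\le e^{-\gamma p}$. The set $A=A_1\cup A_2$ has the required properties.
\end{proof}

The next lemma removes the dependence on $N$ and $M$.

\begin{lemma}\label{lem:labels}
For each $u\ge0$, there is an integer $L\le C(n^2+u)^2$ such that, for all $N$ and $M$ and every data set,
\begin{align*}
\pi\big(K_i>L\text{ or }J_i>L\text{ for some }i\big)\le e^{-u}.
\end{align*}
\end{lemma}

\begin{proof}
Call the event $\mathcal{E}$. With the atoms integrated out, the likelihood depends on $\z$ only through its nested partition $\sigma$. Hence $\pi(\mathcal{E}\mid\sigma)=\Pr(\mathcal{E}\mid\sigma)\le\Pr(\mathcal{E})/\Pr(\sigma)$, where $\Pr$ denotes the prior.

Any $\sigma$ of positive prior probability is realized by an allocation that uses consecutive labels starting from one, at both levels. This allocation involves at most $2n$ sticks and $n+1$ concentration parameters. With probability at least $C^{-n}(4n)^{-2n}$, these concentration parameters lie in $[1,2]$ and each of these sticks that is not identically one lies in $[1/(2n),1/n]$. On that event, each weight $p_k^\theta$ or $p_{j|k}^\psi$ that is used is at least $(2n)^{-1}(1-1/n)^{n-1}\ge1/(2en)$. Thus
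\begin{align*}
\Pr(\sigma)\ge C^{-n}(4n)^{-2n}(2en)^{-2n}\ge e^{-Cn^2}.
\end{align*}
On the other hand, with $\alpha\sim Gamma(\eta_1,\eta_2)$,
\begin{align*}
\Pr(\mathcal{E})\le2n\,E\Big(\frac{\alpha}{1+\alpha}\Big)^L\le2n\big\{\Pr(\alpha>\sqrt L)+e^{-\sqrt L/2}\big\}\le Cn\,e^{-\sqrt L/C}.
\end{align*}
It suffices to take $\sqrt L$ to be a large enough constant multiple of $n^2+u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $A$ be the set in Lemma \ref{lem:test}, and put $\delta=2(n+1)^re^{-\gamma p}$. Call a cell \emph{misread} if it is occupied and its $\psi$-atom lies outside $A$, or if it is empty and its $\psi$-atom lies in $A$. Conditioning on $\z$ shows that each cell is misread with $\pi$-probability at most $\delta$.

The states just before and just after the allocation step both have law $\pi$, and they have the same atoms. A cell that opens or closes is therefore misread in one of these two states, which has probability at most $2\delta$. Summing over cells gives $\Delta\le2NM\delta$.

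Alternatively, apply Lemma \ref{lem:labels} with $u=\gamma p$ to both states, and sum only over cells with $k,j\le L$. This gives $\Delta\le2e^{-\gamma p}+2L^2\delta$, where $L^2\le Cn^8p^4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mix}]
We find a bottleneck and then use the standard argument \cite[Chapter 7]{lp}. Write $\alpha=\alpha^\theta$ and $\mathbf{K}=(K_1,\ldots,K_n)$. For an allocation $\z$ with all $K_i<N$, let $\z^+$ be obtained by adding one to every $K_i$. This changes neither the marginal likelihood nor the prior probability of the inner labels given the outer labels.

The vector $(p_2^\theta,\ldots,p_N^\theta)/(1-V_1^\theta)$ is independent of $V_1^\theta$ given $\alpha$. It has the law of $(p_1^\theta,\ldots,p_{N-1}^\theta)$ with the last stick increased to one. Since $E\{(1-V_1^\theta)^n\mid\alpha\}=\alpha/(\alpha+n)$, it follows that
\begin{align}\label{eq:shift}
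\pi(\z^+)\ge\pi(\z)\,E_\pi\Big(\frac{\alpha}{\alpha+n}\,\Big|\,\z\Big).
\end{align}
Let $n_k$ be the size of the $k$th $\theta$-cluster, and let $n_{\ge k}=\sum_{q\ge k}n_q$. Evaluating the beta integrals, with $n_N=0$, gives
\begin{align*}
\Pr(\mathbf{K}\mid\alpha)=\frac{\prod_kn_k!}{\prod_{i=1}^n(\alpha+i)}\prod_{k=2}^{N-1}\frac{\alpha}{\alpha+n_{\ge k}} .
\end{align*}
With $H_n=\sum_{i\le n}1/i$, the function $e^{H_n\alpha}\Pr(\mathbf{K}\mid\alpha)$ is nondecreasing in $\alpha$. The law of $\alpha$ given $\z$ is thus stochastically larger than $Gamma(\eta_1,\eta_2+H_n)$. Hence the expectation in \eqref{eq:shift} is at least $1/(Cn\log n)$.

We claim that some event $\mathcal{B}$, determined by $\mathcal{O}(\z)$, satisfies $1/(Cn\log n)\le\pi(\mathcal{B})\le1/2$. Suppose first that one value of $\mathcal{O}(\z)$ has probability greater than $3/4$. By hypothesis, it contains no cell with $k=N$. Its shift is a different value, whose probability lies between $1/(Cn\log n)$ and $1/4$ by \eqref{eq:shift}. Next, if some value has probability in $[1/4,3/4]$, take that value or its complement. Otherwise all values have probability below $1/4$, and some union of them has probability in $[1/4,1/2]$. This proves the claim.

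Started from $\pi(\cdot\mid\mathcal{B})$, the sampler leaves $\mathcal{B}$ within $T$ sweeps with probability at most $T\bar\Delta/\pi(\mathcal{B})$. Its distance from $\pi$ after $T$ sweeps is thus at least $1/2-T\bar\Delta/\pi(\mathcal{B})$. This exceeds $1/4$ whenever $T<\pi(\mathcal{B})/(4\bar\Delta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:var}]
Let $F_q$ and $\nu_q$ be the values after $q$ sweeps. The list $\nu$ is a function of $\mathcal{O}(\z)$ and also a function of the nested partition. Hence $\Pr(\nu_q\ne\nu_0)\le T\bar\Delta$ for $q\le T$, with or without the additional moves. Put $\phi(\nu)=E_\pi(F\mid\nu)-E_\pi F$ and $v=E_\pi\phi^2$. Since $|F_q-E_\pi F|\le1$ and $|\phi(\nu_q)-\phi(\nu_0)|\le1$,
\begin{align*}
\Cov\{F_q,\phi(\nu_0)\}\ge\Cov\{F_q,\phi(\nu_q)\}-\Pr(\nu_q\ne\nu_0)\ge v-T\bar\Delta .
\end{align*}
Expanding $\Var\{\bar F_T-\phi(\nu_0)\}\ge0$ now gives $\Var(\bar F_T)\ge2(v-T\bar\Delta)-v$.
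\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $s=n-1$. Take $\mathbf{y}=0$, and for all $l$ take $x_{1l}=0$ and $x_{2l}=\cdots=x_{nl}=\xi$, where $\xi\in(0,1)$ depends on $s$ but not on $p$.

\emph{Choice of $\xi$.} For one covariate, let $m(j,k)$ be the prior mean of $N(0;\mu,\tau)^jN(\xi;\mu,\tau)^k$. By \eqref{eq:It} in Appendix B with $t=1$,
\begin{align*}
m(j,k)=w_{j+k}\Big\{1+\frac{\xi^2k(c+j)}{2(c+j+k)}\Big\}^{-a-(j+k)/2},\qquad w_k=\frac{\Gamma(a+k/2)}{(2\pi)^{k/2}(1+k/c)^{1/2}\,\Gamma(a)} .
\end{align*}
At $\xi=0$, the ratio $m(1,s)/m(0,s)$ equals $w_{s+1}/w_s$, which is of order $\sqrt s$. At $\xi=s^{-1/3}$, it is at most $(w_{s+1}/w_s)\exp\{-(\frac14+o(1))s^{1/3}\}$, which tends to zero. For large $s$, we can therefore choose $\xi\in(0,s^{-1/3})$ such that
\begin{align}\label{eq:balance}
m(1,s)=w_1\,m(0,s)=m(1,0)\,m(0,s).
\end{align}
Now regard $j\in[0,2]$ as a real variable in the formula for $m(j,s)$, and let $B(j)\ge1$ be the expression in braces. Then $0\le B'(j)\le\xi^2/2$ and $|B''(j)|\le\xi^2/s$, and the second derivative of $\log w_{j+s}$ is $O(1/s)$. Hence
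\begin{align*}
\frac{\partial^2}{\partial j^2}\log m(j,s)=O(s^{-1}+\xi^2+s\xi^4)=O(s^{-1/3}).
\end{align*}
Together with \eqref{eq:balance}, this shows that for all sufficiently large $s$,
\begin{align}\label{eq:second}
m(2,s)/m(1,s)\le w_1e^{\epsilon/2}.
\end{align}
Fix such an $s$, and let $p\to\infty$.

\emph{Posterior probability of one cluster.} Let $\z^0$ place all subjects in cell $(1,1)$. The marginal likelihood of the covariates under any allocation is the $p$th power of a product $m(1,k_0)\prod_{q\ge1}m(0,k_q)$, where $\sum_{q\ge0}k_q=s$. By H\"older's inequality, $\prod_{q\ge1}m(0,k_q)\le m(0,s-k_0)$, and the function $k\mapsto m(1,k)\,m(0,s-k)$ is log-convex. Its maximum is attained at $k=0$ or $k=s$, and by \eqref{eq:balance} both values equal $m(1,s)$. Thus $\z^0$ maximizes the marginal likelihood of the covariates.

By \eqref{eq:ymarg} in Appendix B, a $\theta$-cluster $S$ contributes a response factor equal to $\det(I+G_S)^{-1/2}$ times a positive constant not depending on $p$. Hadamard's inequality gives $1\le\det(I+G_S)\le(p+2)^{|S|}$. There are finitely many allocations, and their prior probabilities do not depend on $p$. Hence $\pi(\z^0)$ is at least a positive constant times $p^{-n/2}$.

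\emph{Opening a cell.} Condition on $\z^0$, and consider the three independent events
\begin{align*}
p^\psi_{2|1}\ge p^\psi_{1|1},\qquad f(x_1\mid\psi_{1|1})\le w_1^pe^{\epsilon p},\qquad f(x_1\mid\psi_{2|1})\ge w_1^pe^{\epsilon p}.
\end{align*}
Cells $(1,1)$ and $(1,2)$ have the same response parameter. So if all three events occur, the allocation step moves subject 1 out of cell $(1,1)$ with probability at least $1/2$, and this opens a cell. The first event has a positive probability not depending on $p$. The conditional mean of $f(x_1\mid\psi_{1|1})$ is $\{m(2,s)/m(1,s)\}^p$, so by \eqref{eq:second} the second event has probability at least $1-e^{-\epsilon p/2}$.

The third event is $\{Z_1+\cdots+Z_p\ge\epsilon p\}$, where the $Z_l=\log\{N(0;\mu_l,\tau_l)/w_1\}$ are independent and identically distributed under $\Pi$. Let $\Lambda(t)=\log Ee^{tZ_1}$. Cram\'er's theorem \cite[Theorem 2.2.3 and Corollary 2.2.19]{dz} gives
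\begin{align*}
\liminf_{p\to\infty}\frac1p\log\Pr(Z_1+\cdots+Z_p\ge\epsilon p)\ge-\sup_{t\in\mathbb{R}}\{t\epsilon-\Lambda(t)\}.
\end{align*}
The calculation in \eqref{eq:It} gives $\Lambda(t)=-g(t)-h(t)$, with the same formulas for $g$ and $h$, for all $t>-\min(c,2a)$. Since $\Lambda$ is strictly convex and vanishes at $0$ and $1$, we have $\Lambda'(0)<0<\Lambda'(1)$. We may assume from the outset that $\epsilon<\Lambda'(1)$. The supremum is then attained in $[0,1]$ and is at most $\epsilon+\gamma_*$. This proves the first statement. The second follows from the first and Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Draw all the parameters $\omega$ from the prior, then $\z$ and the data from the model, and then $\z'$ from its full conditional. The integral in the theorem equals $\Pr\{\mathcal{O}(\z')\ne\mathcal{O}(\z)\}$ under this joint law.

Extend $V^\psi_{1|1},\ldots,V^\psi_{M-1|1}$ to an infinite sequence $V_1,V_2,\ldots$ of conditionally independent $Beta(1,\alpha_1)$ variables. Let $j^*\ge2$ be the first $j$ with $\prod_{h<j}(1-V_h)\le1/n$, and put
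\begin{align*}
\lambda=n\,p_1^\theta\,V_{j^*}\prod_{h<j^*}(1-V_h)\in(0,1).
\end{align*}
Given $\alpha_1$, the variables $-\log(1-V_h)$ are exponential with rate $\alpha_1$. Hence $j^*-2$ is conditionally Poisson with mean $\alpha_1\log n$, and $\Pr(j^*<M)\to1$. By lack of memory, the law of $\lambda$ does not depend on $n$.

On $\{j^*<M\}$, the cell $u=(1,j^*)$ has weight $\lambda/n$. Let $q=\Pr(z_1'=u\mid z_1=u,\omega)$. Comparing $u$ with the cell $(1,1)$, which has the same response parameter, we obtain
\begin{align*}
q\le\int\min\Big\{1,\ \frac{f(x\mid\psi_{j^*|1})}{nV_1f(x\mid\psi_{1|1})}\Big\}f(x\mid\psi_{j^*|1})\,dx .
\end{align*}
The two atoms are independent draws from $\Pi$, independent of the sticks. When $x\sim f(\cdot\mid\psi_{j^*|1})$, the logarithm of $f(x\mid\psi_{j^*|1})/f(x\mid\psi_{1|1})$ is thus a sum of $p$ independent and identically distributed terms. Their absolute mean $C_0$ is finite, because $E\tau_l$, $E\tau_l^{-1}$ and $E|\log\tau_l|$ are finite when $a>1$. Take $\epsilon_0=1/(4C_0)$. The law of large numbers, applied to $\lfloor\epsilon_0\log n\rfloor$ absolute values, shows that the sum is at most $\frac12\log n$ with probability tending to one. Hence $E(q;\,j^*<M)\to0$.

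Given $\omega$, the pairs $(z_i,z_i')$ are independent. Each coordinate equals $u$ with probability $\lambda/n$, and both do so with probability $q\lambda/n$. The conditional probability that $u$ is empty under $\z$ and occupied under $\z'$ is therefore
\begin{align*}
\Big(1-\frac\lambda n\Big)^n-\Big(1-\frac{(2-q)\lambda}{n}\Big)^n .
\end{align*}
Its expectation over $\{j^*<M\}$ converges to $E(e^{-\lambda}-e^{-2\lambda})>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
Write $m(x_i\mid S)=\int f(x_i\mid\psi)\,d\Pi_S$. For nonempty $S$ with $i\notin S$, the logarithm of $m(x_i\mid S)/m(x_i\mid\emptyset)$ is a sum of $p$ independent, identically distributed and integrable terms. Their mean is minus an expected Kullback--Leibler divergence between $t$ densities with different degrees of freedom, so it is negative. Also, the covariates have mean zero and a finite variance $\sigma^2>0$. Let $G=(x_i^*x_{i'}^{*T})_{i,i'\le n}$ be the Gram matrix. By the strong law of large numbers, almost surely,
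\begin{align}\label{eq:slln}
\frac{m(x_i\mid S)}{m(x_i\mid\emptyset)}\to0\quad\text{for all such $i$ and $S$},\qquad\frac Gp\to\sigma^2I .
\end{align}
Fix covariates for which \eqref{eq:slln} holds. By \eqref{eq:ymarg}, for every partition into $\theta$-clusters, $p^{n/2}$ times the marginal likelihood of the responses converges to a positive nonrandom limit.

(i) When subject $i$ is updated, one of finitely many options is to place it alone in a new $\theta$-cluster. For large $p$, this option has the largest covariate likelihood, by \eqref{eq:slln}. Its prior probability and response likelihood are within constant factors of those of any other option. It is therefore chosen with probability at least some $\kappa_0>0$ not depending on $p$ or on the current partition. If all $n$ subjects choose it, the sweep ends with every subject in its own $\theta$-cluster. So one fixed state is reached from every state with probability at least $\kappa=\kappa_0^n$. Coupling at that state gives the total variation bound. It follows that the stationary covariance of $F$ at lag $q$ is at most $(1-\kappa)^q$ in absolute value, and summing over lags gives the variance bound.

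(ii) Call an allocation \emph{distinct} if no two subjects share a cell. By \eqref{eq:slln} and the limit for the responses, the posterior probability of each distinct allocation converges to a positive limit, and that of every other allocation converges to zero. Condition on a distinct allocation $\z$ in which the $\theta$-cluster of subject 1 has $s$ members.

For every cell other than $z_1$, the conditional mean of $f(x_1\mid\psi_{j|k})/m(x_1\mid\emptyset)$ is at most one for large $p$. For the cell $z_1$, this ratio is $L_{\{1\}}$, and \eqref{eq:aff} gives
\begin{align*}
\Pi_{\{1\}}\big(L_{\{1\}}\le e^{\gamma p/2}\big)\le e^{(1-t)\gamma p/2}\int L_{\{1\}}^t\,d\Pi\le e^{-\gamma p/2}.
\end{align*}
The weight of the cell $z_1$ is positive, with a law not depending on $p$. Hence the other cells have total normalized weight $O_P(e^{-\gamma p/2})$ in $R(x_1)$. By \eqref{eq:ypost} and \eqref{eq:slln}, $x_1^*\boldsymbol\beta_k=O_P(\sqrt p)$ for every $k$. Therefore $R(x_1)-x_1^*\boldsymbol\beta_{K_1}\to0$ in probability.

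Let $S$ be the $\theta$-cluster of subject 1. By \eqref{eq:slln}, $(I+G_S)^{-1}\to0$ and $G_S(I+G_S)^{-1}\to I$. The formulas at the end of Appendix B now show that $R(x_1)-y_1$ converges in distribution to $\sqrt{\tau_y}\,Z$, where $\tau_y\sim IG(a_y+s/2,b_y)$ and $Z$ is an independent standard normal. Thus
\begin{align*}
E_\pi(F\mid\z)\to q_s:=\Pr(\sqrt{\tau_y}\,|Z|\le1),
\end{align*}
and $q_s$ is strictly increasing in $s$.

The event $\nu=(n)$ consists of distinct allocations with $s=n$. The event that $\nu$ is a list of $n$ ones consists of distinct allocations with $s=1$. Since $N,M\ge n$, both events have positive limiting probability, and the conditional means of $F$ on them converge to $q_n\ne q_1$. Hence $\Var_\pi\{E_\pi(F\mid\nu)\}\ge v$ for some $v>0$ and all large $p$. Corollary \ref{cor:var} completes the proof.
\end{proof}

\section*{Appendix B. Computations for the EDPM of Normals}

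\begin{lemma}\label{lem:aff}
For all covariate values, all nonempty $S$ and all $t\in(0,1)$, we have $\int L_S^t\,d\Pi\le e^{-pg(t)}$. If $c\le1$ and $a\ge2$, we have $\int L_S^t\,d\Pi\le e^{-p\{g(t)+h(t)\}}$.
\end{lemma}

\begin{proof}
The integral factors over covariates and is invariant under affine changes of them. We may therefore take $p=1$, $\mu_{01}=0$ and $b=1$. Let $s=|S|$, let $\bar x$ be the mean over $S$, and let $Q=\sum_{i\in S}(x_i-\bar x)^2$. Integrating first over $\mu$ and then over $\tau$ gives
\begin{align}\label{eq:It}
I_t:=\int\prod_{i\in S}N(x_i;\mu,\tau)^t\,d\Pi=\frac{\Gamma(a+ts/2)\,B_t^{-a-ts/2}}{(2\pi)^{ts/2}(1+ts/c)^{1/2}\,\Gamma(a)},
\end{align}
where
\begin{align*}
B_t=1+\frac{tQ}2+\frac{cts\,\bar x^2}{2(c+ts)} .
\end{align*}
Since $\int L_S^t\,d\Pi=I_t/I_1^t$, we have $-\log\int L_S^t\,d\Pi=g_s(t)+h_s(t)+d$, where
\begin{align*}
g_s(t)&=\tfrac12\log(1+ts/c)-\tfrac t2\log(1+s/c),\\
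h_s(t)&=(1-t)\log\Gamma(a)+t\log\Gamma(a+s/2)-\log\Gamma(a+ts/2),\\
d&=(a+ts/2)\log B_t-t(a+s/2)\log B_1 .
\end{align*}
Note that $g_1=g$ and $h_1=h$. We have $B_t\ge1-t+tB_1$, and H\"older's inequality gives
\begin{align*}
\frac{\Gamma(a+ts/2)}{(1-t+tB_1)^{a+ts/2}}&=\int_0^\infty\big(u^{a-1}e^{-u}\big)^{1-t}\big(u^{a+s/2-1}e^{-B_1u}\big)^t\,du\\
&\le\Gamma(a)^{1-t}\Big\{\frac{\Gamma(a+s/2)}{B_1^{a+s/2}}\Big\}^t .
\end{align*}
Hence $h_s(t)+d\ge0$. Also,
\begin{align}\label{eq:dg}
\frac{\partial}{\partial s}g_s(t)=\frac{t(1-t)s}{2(c+ts)(c+s)}\ge0,
\end{align}
so $g_s(t)\ge g(t)$. This proves the first statement.

Now suppose that $c\le1$ and $a\ge2$. For $s\ge1$, the derivative in \eqref{eq:dg} is at least $t(1-t)/(8s)$. Thus $g_s(t)\ge g(t)+t(1-t)(\log2)/8$ for $s\ge2$. Moreover, $h(0)=h(1)=0$ and
\begin{align*}
-h''(t)=\frac14\sum_{k\ge0}\frac{1}{(a+t/2+k)^2}\le\frac14\sum_{k\ge2}\frac1{k^2}<\frac{\log2}4 ,
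\end{align*}
so $h(t)\le t(1-t)(\log2)/8$. This proves the second statement when $s\ge2$.

When $s=1$, it remains to show that $d\ge0$. In this case $B_t-1=\zeta(B_1-1)$, where $\zeta=t(c+1)/(c+t)\in(0,1)$. Concavity of the logarithm gives $\log B_t\ge\zeta\log B_1$. Therefore
\begin{align*}
d\ge\big\{(a+\tfrac t2)\zeta-t(a+\tfrac12)\big\}\log B_1=\frac{t(1-t)(a-c/2)}{c+t}\log B_1\ge0,
\end{align*}
as required.
\end{proof}

Finally, we record the standard conjugate formulas for the regression \eqref{eq:reg}. Let $S$ be a $\theta$-cluster with $s$ members. Let $G_S$ be the corresponding submatrix of the Gram matrix $G=(x_i^*x_{i'}^{*T})$, let $G_{iS}$ be the row $(G_{ii'})_{i'\in S}$, and put $b_S=b_y+\frac12\mathbf{y}_S^T(I+G_S)^{-1}\mathbf{y}_S$. The marginal likelihood of the responses in $S$ is
\begin{align}\label{eq:ymarg}
\frac{b_y^{a_y}\,\Gamma(a_y+s/2)}{(2\pi)^{s/2}\,\Gamma(a_y)}\,\det(I+G_S)^{-1/2}\,b_S^{-a_y-s/2}.
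\end{align}
Given the allocations and the data, the parameters of this cluster satisfy $\tau_y\sim IG(a_y+s/2,b_S)$ and, for every $i\in[n]$,
\begin{align}\label{eq:ypost}
x_i^*\boldsymbol\beta\mid\tau_y\sim N\Big(G_{iS}(I+G_S)^{-1}\mathbf{y}_S,\ \tau_y\big\{G_{ii}-G_{iS}(I+G_S)^{-1}G_{iS}^T\big\}\Big).
\end{align}
For empty $S$, the matrix products are zero. For $i\in S$, the mean and variance in \eqref{eq:ypost} equal $(H_S\mathbf{y}_S)_i$ and $\tau_y(H_S)_{ii}$, where $H_S=G_S(I+G_S)^{-1}$.

\end{document}
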